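# Estimating and minimizing exponentially small misclassification rates for normal populations in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification rule is asymptotically optimal if the ratio of its error rate to the optimal error rate tends to one. In high dimension this has been proved for particular discriminant methods, under conditions on the covariance matrix. Distribution-free theory covers general rules, but needs at least order $1/R$ observations when the target error is $R$. We show that for normal populations a power of $\log(1/R)$ suffices.

Consider $K$ normal classes with known priors and unknown, possibly unequal covariances, in finite or infinite dimension. Take any family of rules whose error sets have VC dimension at most $d$. Let $R>0$ be the smallest error in the family and $L=\log(e/R)$. From $m\ge C\epsilon^{-2}L^2\{dL+\log(K/\delta)\}$ observations per class, we select a rule with error at most $(1+\epsilon)R$ with probability $1-\delta$. For two classes, large $d$ and small $\epsilon,\delta,R$, this order is optimal in the worst case among procedures that select from the family. The main step is a uniform law of large numbers, with relative error, for normalized random linear combinations of the observations.

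Suppose further that the classes have equal priors, a common nonsingular covariance and Mahalanobis distances at least one, and that the family contains the optimal rule. Then the error ratio converges at rate $d/m$, up to logarithmic factors in $m$, $K$ and $1/R$. We apply the results to sparse Fisher's discriminant analysis without eigenvalue conditions. The guarantees concern sample size, not computing time.

## 1 Introduction

Linear discriminant analysis (LDA) and its sparse versions are standard methods for classifying high-dimensional data. The classical rule can be no better than guessing when the dimension $p$ exceeds the sample size (Bickel and Levina, 2004). Regularized rules have been developed by Witten and Tibshirani (2011), Shao et al. (2011), Cai and Liu (2011), Fan et al. (2012) and others. Their error rates are often very small, and a small difference from the optimal error then says little. A common criterion is therefore that the *ratio* of the two errors tend to one.

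Shao et al. (2011) and Cai and Liu (2011) proved this for two classes. Luo and Qi (2015) treated a fixed number $K$ of classes and identified two obstacles: the error has no usable formula, and the covariance matrix cannot be estimated well. They assumed bounded covariance eigenvalues, separated Fisher eigenvalues, and sparsity of both the discriminant directions and their images under the covariance. Their rate for $K>2$ is roughly the square root of their rate for $K=2$. Later, Cai and Zhang (2019) obtained minimax rates for two classes with a well-conditioned covariance. Bing et al. (2024) bounded the additive excess error for growing $K$ when the distances between classes are comparable. All these analyses proceed by estimating the coefficients of the optimal linear rule.

Learning theory needs neither a formula for the error nor an estimate of the covariance. For a family of sets of VC dimension $d$, empirical frequencies estimate every $P(A)$ within $\epsilon\max\{P(A),\eta\}$, with probability $1-\delta$, from

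$$
C\,\frac{1}{\eta}\cdot\frac{d\log(e/\eta)+\log(1/\delta)}{\epsilon^2} \tag{1.1}
$$

observations (Li et al., 2001). The factor $1/\eta$ cannot be avoided without assumptions, since a much smaller sample usually contains no point of a set of probability $\eta$. Cross-validation has the same limitation. For example, Luo and Qi tune their method on 150 observations in settings where its error is near 0.2%.

The purpose of this paper is to show that normality alone replaces the factor $1/\eta$ in (1.1) by $\log^2(e/\eta)$. The mean, covariance and dimension are unrestricted, so the result holds where the distribution itself cannot be estimated. It gives a theory of asymptotic optimality within any family of rules of finite VC dimension, whatever the shape of the boundaries. We prove a matching lower bound for estimating the errors and for selecting a member of the family. We also prove a faster rate for separated, equally likely classes with a common covariance, when the family contains the optimal rule.

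Our estimator is classical. It is the Rao–Blackwell estimator of a normal probability (Lieberman and Resnikoff, 1955; Ghurye and Olkin, 1969), and the rotations behind it are those of rotation tests (Langsrud, 2005). To our knowledge, its uniform relative accuracy in unrestricted dimension is new. The closest mathematical result is that of Klartag and Regev (2011). They used hypercontractivity, following Kahn et al. (1988), to show that a random subspace of half the dimension accurately samples a fixed small subset of the sphere. Our Lemma 1 adapts their idea. We combine it with the blocks of median-of-means estimation (see Lugosi and Mendelson, 2019) and a rotational form of the ghost sample argument of Vapnik and Chervonenkis (1971). The faster rate uses a geometric argument of Nazarov (2003) to verify a relative form of the margin condition of Mammen and Tsybakov (1999).

Section 2 gives the setting and Section 3 the method. The theorems are in Section 4 and applications in Section 5. Appendix A proves the theorems, and Appendix B proves the technical lemmas.

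## 2 Classification of normal populations

Observations lie in a space $\mathcal H$, which is $\mathbb R^p$ or a separable Hilbert space. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write $a\vee b=\max(a,b)$, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Condition 1.** Class $k$, $1\le k\le K$, has a normal distribution $P_k$ on $\mathcal H$ and a known prior probability $\pi_k$. The training sample contains $n_k\ge m$ independent observations from $P_k$.

The means and covariances are unknown. The covariances may be singular and may differ between classes. If the labels are random, we condition on them.

A rule is a Borel map $T:\mathcal H\to\{1,\dots,K\}$. Its error sets and misclassification rate are

$$
E_k(T)=\{x:T(x)\ne k\},\qquad R(T)=\sum_{k=1}^K\pi_kP_k(E_k(T)).
$$

For a rule that depends on the training sample, $R(T)$ is the conditional rate given that sample. Let $T_{OPT}$ be the Bayes rule and $R_{OPT}$ its error. For a family $\mathcal F$ of rules, put $R_{\mathcal F}=\inf_{T\in\mathcal F}R(T)$.

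**Condition 2.** For each $k$, the family $\{E_k(T):T\in\mathcal F\}$ has VC dimension at most $d$, where $d\ge1$.

For measurability, we assume that every family of sets or rules has a countable subfamily of which all its members are pointwise limits. By dominated convergence, it is enough to prove our uniform bounds for countable families.

**Definition 1.** A rule $\widehat T$ is asymptotically optimal in $\mathcal F$ if $R(\widehat T)/R_{\mathcal F}-1=o_p(1)$.

The distributions, $K$, $d$ and $\mathcal F$ may all change with $m$. When $T_{OPT}\in\mathcal F$, this is the definition used by Luo and Qi (2015).

## 3 The spherical estimate of the misclassification rate

Let $\mathbf X=(x_1,\dots,x_m)$ be a sample from a normal distribution $P$, and write $\mathbf Xu=\sum_iu_ix_i$. Define

$$
\mathbb S_m=\Big\{u\in\mathbb R^m:\ \sum_iu_i=1,\ \sum_iu_i^2=1\Big\}.
$$

This is a sphere with center $\mathbf 1/m$, where $\mathbf 1=(1,\dots,1)^{\rm T}$. Let $\sigma_m$ be its uniform probability measure. For every $u\in\mathbb S_m$, the vector $\mathbf Xu$ has distribution exactly $P$. We define the *spherical estimate* of $P$ by

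$$
\widehat P(A)=\sigma_m\{u:\mathbf Xu\in A\}. \tag{3.1}
$$

Two independent draws from $\sigma_m$ have inner product of order $m^{-1/2}$. The sample thus provides an unlimited supply of points with the correct distribution and small pairwise correlations.

**Algorithm 3.1.**

1. Form the spherical estimate $\widehat P_k$ from the observations of class $k$.
2. For $T\in\mathcal F$, put $\widehat R(T)=\sum_k\pi_k\widehat P_k(E_k(T))$.
3. Return any $\widehat T\in\mathcal F$ with $\widehat R(\widehat T)\le\inf_{\mathcal F}\widehat R+e^{-m}$.

The algorithm has no tuning parameter. The term $e^{-m}$ only ensures that $\widehat T$ exists.

**Remark 1.** The fitted normal distribution cannot replace (3.1). Take $P=N(0,I_p)$ and $A=\{\|x\|^2>p+t\sqrt{2p}\}$, and let $p\to\infty$ with $m$ fixed. Then $P(A)\to\Phi(-t)$. Under the normal distribution with the sample mean and covariance, the probability of $A$ tends to $\Pr\{1/m+\chi^2_{m-1}/(m-1)>1\}$, which does not depend on $t$.

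## 4 Relative consistency and asymptotic optimality

Throughout, $0<\epsilon\le1$, $0<\eta\le1$, $0<\delta\le1/2$ and $L=\log(e/\eta)$. The first theorem is the normal counterpart of (1.1).

**Theorem 4.1.** *Let $P$ be any normal distribution on $\mathcal H$, and let $\mathcal A$ be a family of Borel sets of VC dimension at most $d$, where $d\ge1$. If*

$$
m\ge C\,\frac{L^2\{dL+\log(1/\delta)\}}{\epsilon^2}, \tag{4.1}
$$

*then with probability at least $1-\delta$,*

$$
|\widehat P(A)-P(A)|\le\epsilon\,\{P(A)\vee\eta\}\qquad\text{for all }A\in\mathcal A. \tag{4.2}
$$

*If $\mathcal A$ is finite, $dL$ may be replaced by $\log|\mathcal A|$ in (4.1).*

For fixed $\epsilon$ and $\delta$, a normal sample of size $m$ therefore resolves probabilities as small as $\exp\{-c(m/d)^{1/3}\}$, uniformly over $\mathcal A$. For a single set it resolves probabilities as small as $\exp(-c\sqrt m)$. Here $c$ depends on $\epsilon$ and $\delta$ only.

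### 4.1 The case of arbitrary covariances

**Theorem 4.2.** *Suppose that Conditions 1 and 2 hold and that*

$$
m\ge C\,\frac{L^2\{dL+\log(K/\delta)\}}{\epsilon^2}. \tag{4.3}
$$

*Then with probability at least $1-\delta$,*

$$
|\widehat R(T)-R(T)|\le\epsilon\,\{R(T)\vee\eta\}\qquad\text{for all }T\in\mathcal F, \tag{4.4}
$$

$$
R(\widehat T)\le R_{\mathcal F}+\epsilon\,(R_{\mathcal F}\vee\eta). \tag{4.5}
$$

*If $\mathcal F$ is finite, $dL$ may be replaced by $\log|\mathcal F|$ in (4.3).*

When $R_{\mathcal F}>0$, we may take $\eta=R_{\mathcal F}$ and $L=\log(e/R_{\mathcal F})$. If $L^2(dL+\log K)/m\to0$, then $\widehat T$ is asymptotically optimal in $\mathcal F$, and

$$
\frac{R(\widehat T)}{R_{\mathcal F}}-1=O_p\left(\sqrt{\frac{L^2(dL+\log K)}{m}}\right). \tag{4.6}
$$

The bound (4.4) is uniform. It therefore also covers the error of a member of $\mathcal F$ that any other method has fitted to the same data.

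The next theorem shows that the dependence on $\epsilon$, $\eta$, $\delta$ and $d$ is sharp.

**Theorem 4.3.** *There are universal constants $C$ and $c$ with the following property. Let $d\ge C$, $\eta\le c$, $\epsilon\le c$ and $\delta\le1/8$. Then there is a finite family $\mathcal F$ of two-class rules satisfying Condition 2, and a finite set of normal models, each with equal priors, a common covariance and $\eta\le R_{\mathcal F}\le\eta^c$, for which the following holds.*

*Suppose that a procedure, possibly randomized, uses $m$ observations per class and returns $\widetilde T\in\mathcal F$ with $R(\widetilde T)\le(1+\epsilon)R_{\mathcal F}$ with probability at least $1-\delta$ in every model. Then*

$$
m\ge c\,\frac{L^2\{dL+\log(1/\delta)\}}{\epsilon^2}.
$$

*For every $M\ge2$, the same holds for some family of $M$ rules, with Condition 2 dropped and $dL$ replaced by $\log M$.*

**Remark 2.**

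(1) Error estimates with relative accuracy $\epsilon/3$ solve this selection problem. Hence, in the same range of parameters, no estimator improves the order in (4.1).

(2) Theorem 4.3 says nothing about procedures that may return a rule outside $\mathcal F$, such as a vote among its members. We do not know the optimal sample size for those.

(3) The integral in (3.1) can be replaced by simulation. Apply (1.1) to $\widehat P_k$, conditionally on the data. This shows that Theorem 4.2 remains true, with other constants, if $\widehat P_k$ is replaced by the empirical distribution of at least $C\{dL+\log(K/\delta)\}/(\eta\epsilon^2)$ draws from it. The factor $1/\eta$ is then paid in computation instead of in observations.

(4) These results extrapolate from typical observations to rare events. They rely on exact normality.

### 4.2 The case of a common covariance

In the LDA model, the square root in (4.6) can be removed at a logarithmic cost.

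**Condition 3.** We have $\mathcal H=\mathbb R^p$, $\pi_k=1/K$ and $P_k=N(\mu_k,\Sigma)$ with $\Sigma$ nonsingular. Moreover, $(\mu_i-\mu_j)^{\rm T}\Sigma^{-1}(\mu_i-\mu_j)\ge1$ for all $i\ne j$.

**Theorem 4.4.** *Suppose that Conditions 1–3 hold and that $T_{OPT}\in\mathcal F$. Put*

$$
L_m=\log\frac{em}{R_{OPT}},\qquad \vartheta_m=\frac{L_m^2\{dL_m+\log(K/\delta)\}}{m}.
$$

*If $\vartheta_m\le c$, then with probability at least $1-\delta$,*

$$
\frac{R(\widehat T)}{R_{OPT}}-1\le C\vartheta_m .
$$

The constants do not depend on $K$, $\Sigma$ or the arrangement of the means. The other members of $\mathcal F$ need not be linear. In particular, the power of $m$ in this bound is the same for $K>2$ as for $K=2$.

## 5 Applications

### 5.1 Sparse Fisher's discriminant analysis

For $1\le s\le p$, let $\mathcal F_s$ consist of the rules $x\mapsto\arg\max_k(\beta_k^{\rm T}x+\beta_{k0})$ in which $\beta_1,\dots,\beta_K$ are supported on a common set of at most $s$ variables. Ties go to the smallest index. The rules with rational coefficients supply the countable subfamily required in Section 2.

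For a fixed support, $\{T=k\}$ is an intersection of $K-1$ halfspaces in $\mathbb R^s$. By Sauer's lemma, these sets produce at most

$$
(ep/s)^s\{eN/(s+1)\}^{(s+1)(K-1)}
$$

patterns on $N\ge s+1$ points. Comparing this with $2^N$ shows that Condition 2 holds with $d=Cd_s$, where

$$
d_s=s\{K\log K+\log(ep/s)\}.
$$

**Corollary 1.** *Suppose that Condition 1 holds in $\mathbb R^p$ with equal priors and a common nonsingular covariance $\Sigma$. Suppose that the vectors $\Sigma^{-1}(\mu_i-\mu_j)$, which span Fisher's discriminant subspace, are supported on a common set of at most $s$ variables. Let $\widehat T$ be computed from $\mathcal F_s$.*

*(a) If $d_s\log^3(e/R_{OPT})/m\to0$, then $R(\widehat T)/R_{OPT}\to1$ in probability.*

*(b) If Condition 3 holds and $d_s\log^3(em/R_{OPT})/m\to0$, then*

$$
\frac{R(\widehat T)}{R_{OPT}}-1=O_p\left(\frac{d_s\log^3(em/R_{OPT})}{m}\right).
$$

This follows from (4.6) and Theorem 4.4, because $T_{OPT}\in\mathcal F_s$.

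The number of classes may grow. No bound on the eigenvalues of $\Sigma$, no gap between Fisher eigenvalues and no sparsity of the mean differences is required. On the other hand, we assume exact sparsity where Luo and Qi assume $\ell_1$ bounds, and we give no efficient way to minimize over $\mathcal F_s$. For two classes with a well-conditioned covariance, the bound of Cai and Zhang (2019) is sharper in its logarithmic factors. If sparsity or equality of the covariances fails, Theorem 4.2 still compares $\widehat T$ with the best linear rule on $s$ variables.

### 5.2 Tuning and multivariate functional data

Suppose that $M$ rules have been built from an independent sample, for example along a grid of tuning parameters. Let the priors be equal, and let all the errors be at most $\eta$. A validation sample with $m$ observations per class then shows no mistake by any rule with probability at least $1-MKm\eta$. Counting mistakes is uninformative in this range.

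Now suppose that the classes are normal and that the best candidate has error $R_{\mathcal F}>0$. By Theorem 4.2, Algorithm 3.1 finds a candidate within a factor $1+\epsilon$ of the best, with probability $1-\delta$, from

$$
C\epsilon^{-2}\log^2(e/R_{\mathcal F})\log(MK/\delta)
$$

validation observations per class. The candidates may be arbitrarily complicated.

For multivariate functional data, let $\mathcal H$ be the $L^2$ space of the recorded curves, and assume that the curves are Gaussian within each class. The eigenvalues of the covariance then tend to zero, which Condition 1 allows. Luo and Qi classify by wavelet coefficients of the frequency spectra of the curves. Such features need not be normal, but they can be treated as part of the rule. The family $\mathcal F_s$ built on any $p$ fixed measurable features still has dimension at most $Cd_s$. Theorem 4.2 applies when the combinations in (3.1) are formed from the original curves.

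Functional classes can be perfectly separable, so that $R_{\mathcal F}=0$. Taking $\epsilon=1$ in (4.5) covers this case: under Conditions 1 and 2, with probability at least $1-\delta$,

$$
R(\widehat T)\le 2R_{\mathcal F}+\exp\left[1-c\left\{\frac{m}{d+\log(K/\delta)}\right\}^{1/3}\right].
$$

## Appendix A: Proofs of theorems

We use four lemmas, which are proved in Appendix B.

Let $O$ have Haar distribution on the group of $m\times m$ orthogonal matrices with $O\mathbf 1=\mathbf 1$. A *block embedding* $\iota:\mathbb S_b\to\mathbb S_m$ writes a vector in $b$ specified coordinates and puts zeros in the others.

**Lemma 1.** *Let $m\ge b\ge4\vee L^2$. There is a universal $C_0\ge1$ such that*

$$
EY=a,\qquad \operatorname{Var}(Y)\le C_0L^2(a\vee\eta)^2/b
$$

*in each of the following cases.*

*(a) $a=P(A)$ for a Borel set $A$, and $Y$ is its spherical estimate from $b$ independent observations from a normal $P$.*

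*(b) $a=\sigma_m(D)$ for a Borel set $D\subset\mathbb S_m$, and $Y=\sigma_b\{v:O\iota(v)\in D\}$ for a block embedding $\iota$.*

Let $\mathcal N(\mathcal A,r)$ be the supremum, over probability measures $Q$, of the smallest size of an $r$-net in $\mathcal A$ for the distance $Q(A\triangle A')$. For VC dimension at most $d$, Haussler (1995) gives $\mathcal N(\mathcal A,r)\le e(d+1)(2e/r)^d$. Hence

$$
\log\mathcal N(\mathcal A,r)\le Cd\log(e/r),\qquad 0<r\le1. \tag{A.1}
$$

**Lemma 2.** *Let $P$ be normal. The bound (4.2) holds with probability at least $1-\delta$ if*

$$
m\ge C\epsilon^{-2}L^2\{\log\mathcal N(\mathcal A,\epsilon\eta/512)+\log(1/\delta)\}.
$$

**Lemma 3.** *There is a universal $C_1\ge300$ with the following property. If $\ell\ge C_1$ and $p\ge C_1\ell$, there exist a finite set $V$ of unit vectors in $\mathbb R^p$ with $\log|V|\ge p/C_1$, and sets $A_v\subset\{-1,1\}^p$, $v\in V$, of a common cardinality $2^pq$, such that:*

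*(i) $e^{-C_1\ell}\le q\le e^{-\ell/2}$;*

*(ii) $v^{\rm T}\tau\ge\sqrt\ell$ for all $\tau\in A_v$, and the average of $1+(v^{\rm T}\tau)^2$ over $A_v$ is at most $C_1\ell$;*

*(iii) for $w\ne v$, the average of $1+(v^{\rm T}\tau)^2$ over $A_w$ is at most $\ell/50$;*

*(iv) the family $\{A_v\}$ has VC dimension at most $12p/\ell+2$.*

**Lemma 4.** *Suppose that Condition 3 holds. For a rule $T$, put*

$$
D(T)=\frac1K\sum_kP_k\{E_k(T)\triangle E_k(T_{OPT})\}.
$$

*Then for $0<t\le1$,*

$$
D(T)\le10\,tR_{OPT}+3\{R(T)-R_{OPT}\}/t.
$$

### A.1 Proof of Theorem 4.1

For finite $\mathcal A$, the result is Lemma 2 with $\mathcal N\le|\mathcal A|$. In general, Lemma 2 and (A.1) give an extra term $d\log(1/\epsilon)$, which we remove by chaining.

Put $\gamma=\epsilon/20$ and $\eta_j=2^{-j}\eta$. Let $J$ be the smallest integer with $2^{-J}\le\gamma$. For $0\le j\le J$, choose an $\eta_j$-net $\mathcal A_j\subset\mathcal A$ for the distance $P(A\triangle A')$, with $\log|\mathcal A_j|\le Cd(L+j)$. Define

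$$
\mathcal D_0=\mathcal A_0,\qquad \mathcal D_j=\{A\setminus A':A,A'\in\mathcal A_{j-1}\cup\mathcal A_j\}\quad(1\le j\le J).
$$

Apply Lemma 2 to $\mathcal D_j$, with $(\epsilon,\eta,\delta)$ replaced by $(2^{j/2}\gamma,\eta_j,2^{-j-2}\delta)$. Note that $2^{j/2}\gamma\le\sqrt{2\gamma}\le1$. The required sample size is at most

$$
C\gamma^{-2}2^{-j}(L+j)^2\{d(L+j)+\log(1/\delta)\}.
$$

Since $L+j\le L(1+j)$ and $2^{-j}(1+j)^3$ is bounded, (4.1) is sufficient.

Next apply Lemma 2 to $\mathcal D=\{A\triangle A':A,A'\in\mathcal A\}$ with parameters $(1,\eta_J,\delta/2)$. Here $\mathcal N(\mathcal D,r)\le\mathcal N(\mathcal A,r/2)^2$. The required size is thus at most $C(L+J)^2\{d(L+J)+\log(1/\delta)\}$. Again (4.1) is sufficient, because $(1+J)^3\le C2^J\le C/\gamma^2$.

All these conclusions hold together with probability at least $1-\delta$. Fix $A\in\mathcal A$, choose $A_j\in\mathcal A_j$ with $P(A\triangle A_j)\le\eta_j$, and write $G=\widehat P-P$. Both $A_j\setminus A_{j-1}$ and $A_{j-1}\setminus A_j$ have probability at most $3\eta_j$. Therefore

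$$
\begin{aligned}
|G(A_0)|&\le2\gamma\{P(A)\vee\eta\},\\
|G(A_j)-G(A_{j-1})|&\le6\gamma\,2^{-j/2}\eta,\qquad 1\le j\le J,\\
|G(A)-G(A_J)|&\le(\widehat P+P)(A\triangle A_J)\le3\eta_J\le3\gamma\eta .
\end{aligned}
$$

Since $6\sum_{j\ge1}2^{-j/2}<15$, summing gives $|G(A)|\le20\gamma\{P(A)\vee\eta\}$. ∎

### A.2 Proof of Theorem 4.2

Apply Theorem 4.1 to the error sets of each class, with accuracy $\gamma=\epsilon/10$ and failure probability $\delta/K$. Averaging with the weights $\pi_k$ gives

$$
|\widehat R(T)-R(T)|\le\gamma\{R(T)+\eta\}\qquad\text{for all }T\in\mathcal F.
$$

This implies (4.4). By (4.3), $e^{-m}\le\gamma\eta$. The definition of $\widehat T$ then gives

$$
(1-\gamma)R(\widehat T)\le\widehat R(\widehat T)+\gamma\eta\le(1+\gamma)R_{\mathcal F}+3\gamma\eta,
$$

and (4.5) follows. ∎

### A.3 Proof of Theorem 4.3

Put

$$
\ell=\frac{\log(1/\eta)}{2C_1},\qquad p=\lfloor d\ell/14\rfloor,\qquad \lambda=\frac{25\epsilon}{\ell}.
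$$

With suitable constants in the theorem, Lemma 3 applies, $\lambda\ell\le1$, and $12p/\ell+2\le d$.

*The models and rules.* An observation is $(x_0,y)\in\mathbb R\times\mathbb R^p$. In model $v\in V$, let $x_0=0$ in class 1 and $x_0=1$ in class 2. In both classes let

$$
y\sim Q_v=N\big(0,(I+2\lambda vv^{\rm T})^{-1}\big).
$$

The common covariance is singular in the coordinate $x_0$. The rule $T_w$, $w\in V$, chooses class 2 if $x_0=1$ or $\operatorname{sign}(y)\in A_w$, and class 1 otherwise. By Lemma 3(iv), $\mathcal F=\{T_w\}$ satisfies Condition 2.

The density of $Q_v$ with respect to $N(0,I)$ is $\sqrt{1+2\lambda}\,e^{-\lambda(v^{\rm T}y)^2}$. So in model $v$,

$$
R(T_w)=\tfrac12\sqrt{1+2\lambda}\;q\,F_{vw},\qquad F_{vw}=E_0\big[e^{-\lambda(v^{\rm T}y)^2}\,\big|\,\operatorname{sign}(y)\in A_w\big],
$$

where $E_0$ refers to $N(0,I)$.

*Only $T_v$ is acceptable in model $v$.* Under $N(0,I)$, given $\operatorname{sign}(y)=\tau$, the variable $v^{\rm T}y$ has mean $\sqrt{2/\pi}\,v^{\rm T}\tau$ and variance $1-2/\pi$. Jensen's inequality and Lemma 3(ii)–(iii) give

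$$
F_{vv}\ge e^{-C_1},\qquad F_{vw}\ge1-\lambda\ell/50\quad(w\ne v).
$$

For $\tau\in A_v$, the conditional mean is at least $0.79\sqrt\ell$. By Chebyshev's inequality, $v^{\rm T}y\ge\sqrt\ell/2$ with conditional probability at least $1/2$. Hence

$$
F_{vv}\le\tfrac12+\tfrac12e^{-\lambda\ell/4}\le1-\lambda\ell/16 .
$$

For $w\ne v$ it follows that

$$
R(T_w)/R(T_v)\ge1+\lambda\ell\left(\tfrac1{16}-\tfrac1{50}\right)>1+\epsilon .
$$

Also, by Lemma 3(i), $R_{\mathcal F}=R(T_v)$ lies between $e^{-2C_1\ell}=\eta$ and $e^{-\ell/2}$, which is a fixed positive power of $\eta$. A procedure as in the theorem must therefore identify $v$ with probability at least $1-\delta$.

*The information bound.* The covariances of $Q_v$ and $Q_w$ have equal determinants, and direct calculation gives

$$
\operatorname{KL}(Q_v,Q_w)=\frac{2\lambda^2}{1+2\lambda}\{1-(v^{\rm T}w)^2\}\le2\lambda^2 .
$$

The divergence between any two models for the whole sample is thus at most $4m\lambda^2$. Fano's inequality and the two-point bound (Tsybakov, 2009, Chapter 2) give, respectively,

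$$
4m\lambda^2\ge\tfrac78\log|V|-\log2,\qquad 4m\lambda^2\ge\log\frac1{4\delta}\ge\tfrac13\log\frac1\delta\ge\log2 .
$$

Together these imply $m\lambda^2\ge c\log(|V|/\delta)$. Since $\log|V|\ge cdL$ and $\lambda\le C\epsilon/L$, the first assertion follows.

For the last assertion, take $p$ so large that $|V|\ge M$, keep $M$ elements of $V$, and repeat the argument. ∎

### A.4 Proof of Theorem 4.4

Put $\epsilon^2=C_2\vartheta_m$ for a large universal $C_2$. Choose $c$ so that $\epsilon\le1/6$, and set $\eta=\epsilon R_{OPT}$. Since $\epsilon^2\ge1/m$, we have $\log(e/\eta)\le L_m$. Since $m\ge L_m$, we also have $e^{-m}\le\epsilon^2R_{OPT}$.

For each $k$, the two families

$$
\{E_k(T)\setminus E_k(T_{OPT}):T\in\mathcal F\},\qquad \{E_k(T_{OPT})\setminus E_k(T):T\in\mathcal F\}
$$

have VC dimension at most $d$. Apply Theorem 4.1 to these $2K$ families, each with failure probability $\delta/(2K)$. With probability at least $1-\delta$, for all $T\in\mathcal F$,

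$$
R(T)-R_{OPT}\le\widehat R(T)-\widehat R(T_{OPT})+\epsilon\{D(T)+2\eta\}.
$$

Write $\mathcal E=R(\widehat T)-R_{OPT}$. Taking $T=\widehat T$, and using Lemma 4 with $t=6\epsilon$, we obtain

$$
\mathcal E\le3\epsilon^2R_{OPT}+\epsilon D(\widehat T)\le63\,\epsilon^2R_{OPT}+\mathcal E/2 .
$$

Hence $\mathcal E\le126\,C_2\vartheta_mR_{OPT}$. ∎

## Appendix B: Proofs of technical lemmas

**Proof of Lemma 1.** Let $f$ be an indicator function with mean $a$, either on Gaussian space or on a sphere. Write $f=\sum_{k\ge0}f_k$ for its expansion in Hermite polynomials or spherical harmonics, and put $W_k=\|f_k\|_2^2$. Hypercontractivity states that

$$
\Big\|\sum_kr^{k/2}f_k\Big\|_2\le\|f\|_{1+r},\qquad 0\le r\le1 .
$$

This is due to Nelson (1973) for Gaussian space and to Beckner (1992) for the sphere, in every dimension. With $\bar a=a\vee\eta$, it gives

$$
\sum_{k\ge0}r^kW_k\le a^{2/(1+r)}\le\bar a^2e^{2Lr}. \tag{B.1}
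$$

Taking $r=1/L$ yields $W_1\le e^2L\bar a^2$. Moreover,

$$
\sum_{k\ge2}r^kW_k\le e^2\bar a^2(Lr)^2e^{2Lr},\qquad 0\le r\le1 .
$$

For $r\le1/L$, this follows from $r^k\le(Lr)^2L^{-k}$ and (B.1) at $1/L$. For $r>1/L$, it follows directly from (B.1).

Now use $L\le\sqrt b$ and $y^2\le e^y$ for $y\ge0$. For any random $r\in[0,1]$ we get

$$
\frac{W_1}{b}+E\sum_{k\ge2}r^kW_k\le\frac{e^2L^2\bar a^2}{b}\Big(1+Ee^{3\sqrt b\,r}\Big). \tag{B.2}
$$

We also use the standard fact that a coordinate $\zeta$ of a uniform unit vector in $\mathbb R^n$ satisfies $Ee^{t\zeta}\le e^{t^2/(2n)}$. In particular, for $n\ge b/2$,

$$
Ee^{6\sqrt b\,|\zeta|}\le C. \tag{B.3}
$$

Let $v,v'$ be independent draws from $\sigma_b$, and put $\rho=v^{\rm T}v'$. Then $\rho=1/b+(1-1/b)\zeta$, where $\zeta$ is such a coordinate with $n=b-1$. Thus $E\rho=1/b$ and $|\rho|\le1/b+|\zeta|$.

(a) Write each observation as $\mu+\sum_i\sqrt{\lambda_i}z_ie_i$, using the eigenvalues and eigenvectors of the covariance and independent standard normal $z_i$. Let $f$ be the indicator of $A$, viewed as a function of $(z_i)$.

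For fixed $v,v'$, the vectors $\mathbf Xv$ and $\mathbf Xv'$ correspond to two standard normal sequences with correlation $\rho$ in each coordinate. Hence $EY=a$. By Mehler's formula, both vectors lie in $A$ with probability $\sum_k\rho^kW_k$. Averaging over $v,v'$ and subtracting $W_0=a^2$ gives

$$
\operatorname{Var}(Y)\le W_1/b+E\sum_{k\ge2}|\rho|^kW_k .
$$

Apply (B.2) with $r=|\rho|$, and then (B.3).

(b) Identify $\mathbb S_m$ with the unit sphere of $\mathbf 1^\perp$ by centering and scaling, and let $f$ be the indicator of $D$. For fixed $v,v'$, the points $O\iota(v)$ and $O\iota(v')$ become a uniformly random pair of unit vectors with inner product

$$
t=\frac{m\rho-1}{m-1}.
$$

Hence $EY=a$. By the Funk–Hecke formula, both points lie in $D$ with probability $\sum_kG_k(t)W_k$. Here $G_k$ is the Gegenbauer polynomial of this sphere, normalized by $G_k(1)=1$.

Laplace's integral formula states that

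$$
G_k(t)=E_\xi\big(t+i\sqrt{1-t^2}\,\xi\big)^k,
$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{m-2}$. See Müller (1966) for both formulas. Thus $G_1(t)=t$ and $|G_k(t)|\le E_\xi r^k$, where

$$
r=\{t^2+(1-t^2)\xi^2\}^{1/2}\le\min\{1,\ 4/b+2|\zeta|+|\xi|\}.
$$

Also $0\le Et\le1/b$. So $\operatorname{Var}(Y)$ is at most the left side of (B.2). Since $\zeta$ and $\xi$ are independent and $m-2\ge b/2$, (B.3) completes the proof. ∎

**Proof of Lemma 2.** Put $\gamma=\epsilon/4$, $b=\lceil8C_0L^2/\gamma^2\rceil$ and $B=\lfloor m/b\rfloor$. Take $B$ disjoint blocks of $b$ indices, with embeddings $\iota_1,\dots,\iota_B$. Let $Y_j$ be the spherical estimate computed from block $j$. These are independent and identically distributed random probability measures.

*Step 1: for every set, most blocks are accurate.* Let $h(z)=\min\{1,(|z|-1)_+\}$, and define

$$
g_A(Y)=h\left(\frac{Y(A)-P(A)}{\gamma\{P(A)\vee\eta\}}\right).
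$$

By Lemma 1(a) and Chebyshev's inequality, $Eg_A(Y_j)\le1/8$.

The function $h$ is 1-Lipschitz and is constant outside $[-2,2]$. It follows that $(y,a)\mapsto h[(y-a)/\{\gamma(a\vee\eta)\}]$ is Lipschitz in each variable with constant $2/(\gamma\eta)$. With $Q=\frac12(P+B^{-1}\sum_jY_j)$, we obtain

$$
\frac1B\sum_j|g_A(Y_j)-g_{A'}(Y_j)|\le\frac{4\,Q(A\triangle A')}{\gamma\eta}.
$$

So the empirical $L_1$ covering number of $\{g_A\}$ at radius $1/16$ is at most $\mathcal N=\mathcal N(\mathcal A,\epsilon\eta/512)$.

Pollard's inequality (Devroye et al., 1996, Theorem 29.1) concerns a class of $[0,1]$-valued functions and $B$ independent, identically distributed observations. It bounds the probability that some sample mean deviates from its expectation by more than $t$ by $8e^{-Bt^2/128}$ times the expected empirical $L_1$ covering number at radius $t/8$. Taking $t=1/2$ gives

$$
\Pr\Big\{\sup_A\frac1B\sum_jg_A(Y_j)\ge\frac34\Big\}\le8\,\mathcal N e^{-B/512}. \tag{B.4}
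$$

*Step 2: an error of $\widehat P$ appears in most blocks of a rotated sample.* Let $O$ be independent of $\mathbf X$. The columns of $O$ are orthonormal and each sums to one, so $\mathbf XO$ is again an independent sample from $P$. Let $Y_j'$ be its block estimates. They satisfy (B.4).

Fix a value of $\mathbf X$ for which (4.2) fails, and a set $A$ at which it fails. Write $a=P(A)$, $\hat a=\widehat P(A)$ and $\bar a=a\vee\eta$, so that $|\hat a-a|>4\gamma\bar a$. The set $D=\{u\in\mathbb S_m:\mathbf Xu\in A\}$ has measure $\hat a$ and does not depend on $O$. Moreover,

$$
Y_j'(A)=\sigma_b\{v:O\iota_j(v)\in D\}.
$$

By Lemma 1(b), each $j$ satisfies

$$
|Y_j'(A)-\hat a|\le\gamma(\hat a\vee\eta) \tag{B.5}
$$

with probability at least $7/8$ over $O$. By Markov's inequality, with probability at least $1/2$ this holds for at least $3B/4$ indices.

Since $\hat a\vee\eta\le\bar a+|\hat a-a|$ and $\gamma\le1/4$, (B.5) implies

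$$
|Y_j'(A)-a|\ge(1-\gamma)|\hat a-a|-\gamma\bar a\ge2\gamma\bar a .
$$

Thus $g_A(Y_j')=1$ for these indices, and the event in (B.4) occurs for the rotated sample.

Integrating over $\mathbf X$ shows that (4.2) fails with probability at most $16\,\mathcal Ne^{-B/512}$. Under the assumed bound on $m$, this is at most $\delta$. ∎

**Proof of Lemma 3.** The constants $C$ and $c$ in this proof do not depend on $C_1$, which is chosen last.

Let $\nu$ be the uniform measure on $\{-1,1\}^p$. For a unit vector $v$, we have $E_\nu e^{(v^{\rm T}\tau)^2/4}\le\sqrt2$. By Jensen's inequality, every nonempty set $A$ satisfies

$$
\frac1{|A|}\sum_{\tau\in A}(v^{\rm T}\tau)^2\le4\log\frac{\sqrt2}{\nu(A)}. \tag{B.6}
$$

For $w\in\{\pm p^{-1/2}\}^p$, put $H_w=\{\tau:w^{\rm T}\tau\ge\sqrt\ell\}$. These sets have equal size. The standard lower bound for binomial tails gives $\nu(H_w)\ge e^{-C\ell}$ for $1\le\ell\le p/4$.

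By permutation symmetry, the average of $\tau\tau^{\rm T}$ over $H_w$ has the form $\alpha(I-ww^{\rm T})+\beta ww^{\rm T}$. The definition of $H_w$ and (B.6) give $\ell\le\beta\le C\ell$. Since the trace is $p$, we have $\alpha\le1$. Hence there is a universal $\kappa>0$ such that, for unit vectors $v$ with $|v^{\rm T}w|\le\kappa$,

$$
\frac1{|H_w|}\sum_{\tau\in H_w}(v^{\rm T}\tau)^2\le1+\frac{\ell}{100}. \tag{B.7}
$$

Choose $V\subset\{\pm p^{-1/2}\}^p$ greedily, so that $|v^{\rm T}w|\le\kappa$ for distinct elements. Each choice excludes at most a fraction $2e^{-\kappa^2p/2}$ of the candidates. Therefore $\log|V|\ge cp$ for large $p$.

Independently for each $w\in V$, let $A_w$ be a uniformly random subset of $H_w$ of size $N=\lceil e^{-\ell}|H_w|\rceil$. For large $C_1$, we have $N\ge2^{p/2}$ and $N/|H_w|\le e^{-\ell/2}$. Property (i) follows, and (ii) follows from (B.6).

For (iii), note that $0\le(v^{\rm T}\tau)^2\le p$. We use Hoeffding's (1963) inequality for sampling without replacement. The average of $(v^{\rm T}\tau)^2$ over $A_w$ exceeds its average over $H_w$ by more than one with probability at most $e^{-2N/p^2}$. Since $3+\ell/100\le\ell/50$, (B.7) shows that (iii) fails with probability at most $4^pe^{-2N/p^2}$.

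For (iv), let $j=\lceil6p/\ell\rceil$. If $2j$ points are shattered, then $j$ of them lie together in at least $2^j$ of the sets. Any $j$ distinct points lie in a given $A_w$ with probability at most $e^{-j\ell/2}$. By a union bound over the points and the sets, some $2j$ points are shattered with probability at most

$$
2^{pj}\,2^{p2^j}\,e^{-j2^j\ell/2}\le\exp\{2^j(2p-j\ell/2)\}\le e^{-p}.
$$

For large $C_1$, the two failure probabilities sum to less than one. Hence a suitable choice of the sets exists. ∎

**Proof of Lemma 4.** Let $f_k$ be the density of $P_k$, and put $g_j=\max_{i\ne j}\log(f_i/f_j)$. We first show that

$$
P_j(0\le g_j\le t)\le\tfrac52\,t\,P_j(g_j>0),\qquad 0<t\le1. \tag{B.8}
$$

Under $P_j$, we can write

$$
\log(f_i/f_j)=\Delta_i\,e_i^{\rm T}z-\Delta_i^2/2,
$$

where $z$ is standard normal, $e_i$ is a unit vector, and $\Delta_i\ge1$ is the Mahalanobis distance between classes $i$ and $j$. For $0\le y\le1$, put $a_i=\Delta_i/2+y/\Delta_i$. Then $\{g_j\le y\}$ is the polyhedron

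$$
\Pi=\{z:e_i^{\rm T}z\le a_i\text{ for all }i\ne j\}.
$$

Let $z_i^\perp=z-(e_i^{\rm T}z)e_i$ and $\theta_i=\Pr(a_ie_i+z_i^\perp\in\Pi)$. Ties in the maximum defining $g_j$ have probability zero. Splitting according to the maximizing index shows that $g_j$ has density $\sum_i\theta_i\phi(a_i)/\Delta_i$ at $y$.

Following Nazarov (2003), consider the prisms

$$
\{z:\ e_i^{\rm T}z>a_i,\ \ a_ie_i+z_i^\perp\in\Pi\}.
$$

The $i$th prism lies outside $\Pi$ and has probability $\theta_i\Phi(-a_i)$. For $z$ in this prism, the nearest point of $\Pi$ is $a_ie_i+z_i^\perp$. Two prisms can therefore meet only if they have the same $e_i$ and the same $a_i$. Since the means are distinct, this happens for only finitely many $y$. For all other $y$,

$$
\sum_i\theta_i\Phi(-a_i)\le P_j(g_j>y)\le P_j(g_j>0).
$$

Finally, $\phi(a)\le(1+a)\Phi(-a)$ for $a\ge0$, and $(1+a_i)/\Delta_i\le5/2$. So the density is at most $\frac52P_j(g_j>0)$ almost everywhere on $[0,1]$, which proves (B.8).

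Write $f_T(x)=f_{T(x)}(x)$ and $f_*=\max_kf_k$. Then

$$
D(T)=\frac1K\int_{T\ne T_{OPT}}(f_*+f_T),\qquad R(T)-R_{OPT}=\frac1K\int(f_*-f_T).
$$

On $\{T=j\ne T_{OPT}\}$, we have $\log(f_*/f_T)=g_j\ge0$. We split this set in two.

Where $g_j\le t$, the integrand of $D(T)$ is at most $(1+e)f_j$. By (B.8) and $R_{OPT}=K^{-1}\sum_jP_j(g_j>0)$, these parts contribute at most $10\,tR_{OPT}$.

Where $g_j>t$, we have

$$
f_*+f_T\le\coth(t/2)\,(f_*-f_T)\le\frac3t\,(f_*-f_T).
$$

These parts contribute at most $3\{R(T)-R_{OPT}\}/t$. ∎
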